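# Elliptic optimization problems with concentration and oscillation effects: relaxation theory and the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems for the system $-\Delta y=c(x,y,u)$, $y:\Omega\subset\mathbb R^N\to\mathbb R^n$, $N\ge2$, are relaxed in the critical case, where the right-hand side is bounded only in $L^1$ and the control interacts nonadditively with the state. The least cost of producing a given right-hand side is assumed to be finite, coercive, of linear growth with a uniform recession function, and uniformly continuous in $(x,y)$. The relaxed cost is identified on all finite measures. For $N=2$, lower semicontinuity is equivalent to an explicit local condition. For $N\ge3$ and $n\ge2$, no local condition characterizes it. For $n\ge3$, no two space dimensions have the same class of lower semicontinuous costs.

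**Key words.** Optimal control, elliptic systems, concentrations, oscillations, relaxation, linear growth, Green potentials.

**AMS subject classification.** 49J45, 49J20, 49N25, 31B15.

## 1 Motivation – examples

If a cost grows no faster than the right-hand side of the state equation, minimizing controls may concentrate as well as oscillate. Kružík and Roubíček [16] relaxed such problems for ordinary differential equations, provided that the terms of critical growth do not contain the state. They pointed out that the remaining, nonadditive case is delicate. For ordinary differential equations it has been treated by reparametrizing time or by finer measures (see Bressan, Rampazzo [4], Miller [18], Kampschulte [12], Henrion, Kružík, Weisser [11]). An elliptic equation has no time to reparametrize. There, measure controls have been studied for additive problems (e.g. Casas, Kunisch [6]) and for particular scalar bilinear ones (Bressan, Coclite, Shen [3]).

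Eliminating the control leads to a functional $\int f(x,y,-\Delta y)\,dx$ of linear growth. With $\nabla y$ in place of $\Delta y$, the state can be frozen away from its jumps (Fonseca, Müller [9], Rindler, Shaw [20]). General differential constraints, without dependence on the state, are treated in [2]. The closest work is that of Krömer, Kružík and Zappale [15] on $\int f_1(y)f_2(u)+W(\nabla y)\,dx$, where no equation links $y$ and $u$. For $N\ge2$, concentrations of $u$ are then weighted by $\inf f_1$, because $y$ can be changed at will on small sets. Under a state equation, the concentration itself dictates how $y$ changes. Three examples show the resulting effects.

**1.1 Example.** Let $b:\mathbb R\to\mathbb R$ be bounded and Lipschitz with $\inf b>0$, and consider the cost
$$\int_\Omega b(y)|u|\,dx\qquad\text{subject to}\quad-\Delta y=u,\quad y|_{\partial\Omega}=0. \tag{1}$$
Concentrate a positive control near many small spheres, of the critical size known from Cioranescu and Murat [7]. On these spheres the state can be raised to any level, while its $L^1$-limit is unchanged. Positive and negative controls should therefore be weighted, respectively, by
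$$b_+(r):=\inf_{r'\ge r}b(r'),\qquad b_-(r):=\inf_{r'\le r}b(r').$$

**1.2 Example.** For the same equation with two components, take the integrand
$$g_0(y,u)=|y_1u_2-y_2u_1|+2\min(y_2^+u_1^+,\ y_1^+u_2^+). \tag{2}$$
After a modification for large $|y|$ and the addition of a small term $\varepsilon|u|$, the resulting cost is lower semicontinuous on planar domains. It is not so on domains of any higher dimension.

**1.3 Example.** Let $y_1,y_2,y_3$ be the Newtonian potentials in $\mathbb R^N$, $N\ge3$, of bounded, compactly supported $u_1,u_2,u_3\ge0$. The inequality
$$\int\big(\kappa\,y_1y_3u_2+\kappa\,y_1y_2u_3-y_2y_3u_1\big)\,dx\ge0 \tag{3}$$
holds for all such controls if and only if $\kappa\ge2^{N-3}$. Indeed, the left-hand side is the integral of $u_1(x_1)u_2(x_2)u_3(x_3)$ against a positive kernel times
$$\kappa\big(|x_1-x_2|^{N-2}+|x_1-x_3|^{N-2}\big)-|x_2-x_3|^{N-2}.$$
This is nonnegative for $\kappa\ge2^{N-3}$, which is the elementary form of the 3G inequality, cf. [8]. For smaller $\kappa$ it is negative when $x_1$ is near the midpoint of $x_2$ and $x_3$. Thus an integrand in which $N$ does not appear can detect the dimension.

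The envelopes that account for these effects are introduced in Section 2. Section 3 states the relaxation formula (Theorem 3.1) under the hypotheses (9)–(11) and proves the lower bound. Section 4 constructs the approximating controls. Section 5 characterizes lower semicontinuity and shows how it depends on $N$ (Theorem 5.2). These last results parallel those of Šverák [21] and Kristensen [14] on quasiconvexity, and here the planar case can be decided too. Section 6 evaluates the formula in special cases.

## 2 Potentials and envelopes in brief

Throughout, $\Omega\subset\mathbb R^N$ is a bounded smooth domain, $N\ge2$, and $\mathrm{rca}(\Omega;\mathbb R^n)=C_0(\Omega;\mathbb R^n)^*$. Balls $B_\rho(x)$ are open, $B_\rho:=B_\rho(0)$, and $L^\infty_c$ denotes the bounded, compactly supported functions on $\mathbb R^N$. Let $E=E_N$ be the fundamental solution of $-\Delta$, with $E_2(x)=-\frac1{2\pi}\log|x|$. Let $G(x,x')$ be the Dirichlet Green function of $\Omega$, and put
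$$G\mu(x):=\int_\Omega G(x,x')\,\mu(dx'),\qquad P_\mu:=\{x\in\Omega;\ G|\mu|(x)=\infty\}.$$

We use the following classical facts, see [1, 19].

- The function $G(x,x')-E(x-x')$ is smooth on $\Omega\times\Omega$.
- The operator $G$ is injective. It maps weakly\* convergent sequences to sequences convergent in $L^q$ for $1\le q<N/(N-2)$.
- The set $P_\mu$ is Borel, Lebesgue null, and contains the atoms of $\mu$. Every $x\notin P_\mu$ is a Lebesgue point of $G\mu$, with the value given by the integral.

Cut-off functions like those in the next lemma are known from Brezis, Marcus and Ponce [5].

**2.1 Lemma.** *Let $K\subset P_\mu$ be compact and let $U\supset K$ be open. There are smooth functions $\chi_j$, supported in a fixed compact subset of $U$ and each equal to $1$ near $K$, such that $\chi_j$, $\nabla\chi_j$ and $\Delta\chi_j$ tend to $0$ in $L^1$.*

*Proof.* The function $E*|\mu|\in W^{1,1}_{\rm loc}$ is lower semicontinuous and infinite on $K$. Mollify $j^{-1}E*|\mu|$ so finely that the result $w_j$ exceeds $2$ near $K$. Let $H$ be smooth, concave and nondecreasing, with $H(t)=t$ for $t\le0$ and $H(t)=1$ for $t\ge2$. Then $H(w_j)$ is superharmonic and tends to $0$ in $W^{1,1}_{\rm loc}$. Its Laplacian has one sign and tends to $0$ in distributions, hence in $L^1_{\rm loc}$. Multiply $H(w_j)$ by a fixed cut-off function. □

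A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathcal H$ consist of the continuous functions $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ that are positively $1$-homogeneous in the second variable and satisfy
$$\alpha|\xi|\le h(r,\xi)\le\beta|\xi|,\qquad|h(r,\xi)-h(r',\xi)|\le\omega(|r-r'|)|\xi| \tag{4}$$
for some $\alpha,\beta>0$ and some modulus $\omega$. The cost of a compactly supported source $v$ placed on the background state $r$ is
$$I_h(r,v):=\int_{\mathbb R^N}h(r+E*v,\,v)\,dx.$$

We call $g(r,\xi)$ *tree-convex* if it is convex and positively $1$-homogeneous in $\xi$ and
$$g(r,\xi)\le g(r+t\xi,\xi)\qquad\text{for all }r,\xi\in\mathbb R^n,\ t\ge0. \tag{5}$$
For differentiable $g$, (5) means $\xi\cdot\nabla_rg\ge0$. Repeatedly splitting $\xi$ into summands and moving each summand in its own direction draws a balanced tree in $\mathbb R^n$, as in tropical geometry [17]. Tree-convexity says that the value at the root is at most the sum of the values at the leaves.

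Suprema preserve tree-convexity, so for $h\in\mathcal H$ we may define
$$\begin{aligned}Q_2h&:=\text{the greatest tree-convex function below }h,\\ Q_Nh(r,\xi)&:=\inf\Big\{I_h(r,v);\ v\in L^\infty_c,\ \int v\,dx=\xi\Big\}\qquad\text{for }N\ge3.\end{aligned} \tag{6}$$

**2.2 Lemma.** *For $h\in\mathcal H$, the function $Q_Nh$ belongs to $\mathcal H$, is convex in $\xi$, and satisfies $Q_Nh\le h$.*

*Proof.* The operation $Q_N$ preserves order and fixes $|\xi|$. It commutes with positive multiples and with translations in $r$. Hence the bounds in (4), and the inequality $h(\cdot+r',\cdot)\le(1+\omega(|r'|)/\alpha)h$, pass to $Q_Nh$. This settles $N=2$.

Let $N\ge3$. The dilation
$$v^t:=t^{-2}v(\cdot/t) \tag{7}$$
multiplies both $\int v$ and $I_h(r,v)$ by $t^{N-2}$, which gives homogeneity. Moving two sources far apart gives subadditivity, because their potentials vanish at infinity. Finally, test (6) with $m\xi\varrho$, where $\varrho\in L_c^\infty$ is a probability density. Dividing by $m$ and letting $m\to0$ gives $Q_Nh\le h$. □

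The planar theory rests on the next estimate, which says that a source of small mass cannot do substantially better than a tree. The proof averages over shifted dyadic grids, a device familiar from Garnett and Jones [10].

**2.3 Proposition.** *Put $\omega_2(t):=\omega(2t)$, and $\omega_N:=0$ for $N\ge3$. If $h\in\mathcal H$ and $v\in L^1(\mathbb R^N;\mathbb R^n)$ vanishes outside a set of diameter at most $1$, then*
$$I_h(r,v)\ge Q_Nh\Big(r,\int v\,dx\Big)-\omega_N(\|v\|_1)\|v\|_1. \tag{8}$$

*Proof.* By truncation and dominated convergence we may assume that $v$ is bounded. For $N\ge3$, (8) is then the definition.

Let $N=2$. For $\eta\in[0,1)^2$ and $j\ge0$, call the squares of the grid $\eta+2^{-j}\mathbb Z^2$ the $j$-th generation. Let $k_\eta(x,x')$ count the generations in which $x$ and $x'$ share a square.

Suppose that $2^{-J-1}<|x-x'|\le2^{-J}$ with $J\ge0$. The two points share no square of generation $j\ge J+2$. The shifts $\eta$ that separate them in generation $j$ have measure at most $2^{j+1-J}$. Thus $J+2-k_\eta$ is nonnegative, and its mean over $\eta$ is at most $8$. With $\kappa_0:=(\log2)/2\pi$, this gives
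$$\int_{[0,1)^2}|E(x-x')-\kappa_0k_\eta(x,x')|\,d\eta\le10\kappa_0\le2 .$$
Hence $w_\eta(x):=\kappa_0\int k_\eta(x,x')v(x')\,dx'$ satisfies
$$\int_{[0,1)^2}|E*v(x)-w_\eta(x)|\,d\eta\le2\|v\|_1\qquad\text{wherever }v(x)\ne0.$$

Fix $\eta$ and let $g=Q_2h$. For a square $D$ put
$$\xi_D:=\int_Dv\,dx,\qquad r_D:=r+\kappa_0\sum_{D'\supseteq D}\xi_{D'},$$
where the sum runs over $D$ and its ancestors. If $D_i$ are the children of $D$, then $r_{D_i}=r_D+\kappa_0\xi_{D_i}$. Subadditivity and (5) give
$$g(r_D,\xi_D)\le\sum_ig(r_D,\xi_{D_i})\le\sum_ig(r_{D_i},\xi_{D_i}).$$
The same step leads from $(r,\int v)$ to generation $0$. Therefore
$$g\Big(r,\int v\,dx\Big)\le\sum_{D\text{ of generation }j}h(r_D,\xi_D)\ \xrightarrow[j\to\infty]{}\ \int h(r+w_\eta,v)\,dx,$$
by homogeneity, Lebesgue's differentiation theorem and dominated convergence. The limit is at most $I_h(r,v)+\int\omega(|E*v-w_\eta|)|v|\,dx$. Average over $\eta$ and use the concavity of $\omega$. □

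## 3 Elliptic control problems and their relaxation

We consider the problem
$$\text{(P)}\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega a(x,y,u)\,dx+\Phi(y)\\ \text{subject to}&-\Delta y=c(x,y,u),\quad y|_{\partial\Omega}=0,\\ &y\in L^q(\Omega;\mathbb R^n),\quad u\in L^p(\Omega;\mathbb R^l).\end{cases}$$
Here $1\le p<\infty$, $1\le q<N/(N-2)$, and $\Phi\ge0$ is continuous on $L^q$. The functions $a$ and $c$ are continuous, with $a(x,r,s)\ge\alpha|s|^p$ and $|c(x,r,s)|\le\beta(1+|s|^p)$ for some $\alpha,\beta>0$. The state equation means $y=G[c(\cdot,y,u)]$.

The least cost of producing the right-hand side $\xi$ is
$$f(x,r,\xi):=\min\{a(x,r,s);\ c(x,r,s)=\xi\}.$$
We assume that $f$ is finite and continuous on $\bar\Omega\times\mathbb R^n\times\mathbb R^n$ and that
$$\alpha|\xi|\le f(x,r,\xi)\le\beta(1+|\xi|), \tag{9}$$
$$|f(x,r,\xi)-f(x',r',\xi)|\le\omega(|x-x'|+|r-r'|)(1+|\xi|), \tag{10}$$
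$$\forall\varepsilon>0\ \exists C_\varepsilon:\qquad|f(x,r,\xi)-h(x,r,\xi)|\le\varepsilon|\xi|+C_\varepsilon. \tag{11}$$
Here $\omega$ is a modulus, and the recession function $h$ is positively $1$-homogeneous in $\xi$. It follows that $h(x,\cdot,\cdot)\in\mathcal H$, and we write $I_x$ for $I_{h(x,\cdot,\cdot)}$.

No convexity is assumed. A model case is $a=|s|$ and $c=B(x,r)s$, where the matrices $B$ and $B^{-1}$ are bounded and uniformly continuous. Finiteness of $f$ requires $c(x,r,\cdot)$ to be onto. Remark 3.3 gives a weaker conclusion without this requirement.

Define $g(x,\cdot,\cdot):=Q_Nh(x,\cdot,\cdot)$ and
$$\hat f(x,r,\xi):=\inf\Big\{\sum_i\theta_if(x,r,\xi_i)+g(x,r,\zeta);\ \ \xi=\sum_i\theta_i\xi_i+\zeta\Big\},\qquad g_\infty(x,\xi):=\sup_{r\in\mathbb R^n}g(x,r,\xi), \tag{12}$$
where the sums are finite convex combinations. The $\xi_i$ describe oscillations and $\zeta$ describes concentrations. An infimal convolution of this form also occurs in [15].

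The function $\hat f$ is convex in $\xi$. As in Lemma 2.2, $g$ and $\hat f$ satisfy (10) with a multiple of $\omega$. From (9), (11) and (12) we get, for $0<\varepsilon<1$,
$$\hat f\le f,\qquad\hat f(x,r,\xi+\zeta)\le\hat f(x,r,\xi)+g(x,r,\zeta),\qquad(1-\varepsilon)g-C'_\varepsilon\le\hat f\le g+\beta. \tag{13}$$
In particular, $g$ is the recession function of $\hat f$.

An atom does not have small mass, so in the plane it needs its own term. Let $S_\mu$ be the set of atoms of $\mu$ if $N=2$, and let $S_\mu:=\emptyset$ if $N\ge3$. For $N=2$ define the nondecreasing limit
$$A(x,\xi):=\lim_{\rho\downarrow0}\ \inf\Big\{I_x(0,v);\ v\in L^1,\ v=0\text{ off }B_\rho,\ \int v=\xi\Big\}.$$

For $v\in L^1(\Omega;\mathbb R^n)$ put $F(v):=\int_\Omega f(x,Gv,v)\,dx$. For a measure with Lebesgue decomposition $\mu=v\,dx+\mu^s$, write $y=G\mu$ and $\vec\mu=d\mu/d|\mu|$, and put
$$\begin{aligned}\hat F(\mu):={}&\int_\Omega\hat f(x,y,v)\,dx+\int_{\Omega\setminus P_\mu}g(x,y,\vec\mu)\,d|\mu^s|\\&+\int_{P_\mu\setminus S_\mu}g_\infty(x,\vec\mu)\,d|\mu|+\sum_{x\in S_\mu}A(x,\mu\{x\}).\end{aligned} \tag{14}$$
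The relaxed problem is
$$\text{(RP)}\qquad\begin{cases}\text{Minimize}&\hat F(\mu)+\Phi(y)\\ \text{subject to}&y=G\mu,\quad\mu\in\mathrm{rca}(\Omega;\mathbb R^n).\end{cases}$$

**3.1 Theorem.** *Let $N\ge2$ and $n\ge1$. Let $f$ be any continuous function satisfying (9)–(11), and let $\mu\in\mathrm{rca}(\Omega;\mathbb R^n)$.*

1. *If $v_k\in L^1$ and $Gv_k\to G\mu$ in $L^1$, then $\liminf_kF(v_k)\ge\hat F(\mu)$.*
2. *There are $v_k\in L^1$ such that $v_k\rightharpoonup\mu$ weakly\* and $F(v_k)\to\hat F(\mu)$.*

Assertion 2 is proved in Section 4. For assertion 1 we localize by differentiation of measures, as in [9].

*Proof of assertion 1.* Put $y_k=Gv_k$ and $y=G\mu$. We may assume that $F(v_k)$ converges to a finite limit. By (9), $v_k$ is bounded in $L^1$, so $v_k\rightharpoonup\mu$. Along a subsequence,
$$(1+|v_k|)\,dx\rightharpoonup\lambda,\qquad f(x,y_k,v_k)\,dx\rightharpoonup\pi\qquad\text{weakly* in }\mathrm{rca}(\Omega).$$
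Then $dx+|\mu|\le\lambda$, $\pi\le\beta\lambda$ and $\pi(\Omega)\le\lim F(v_k)$. Let $\pi'$, $\mu'$ and $\tau$ be the densities of $\pi$, $\mu$ and $dx$ with respect to $\lambda$. It suffices to estimate $\pi'(x_0)$ at a common $\lambda$-Lebesgue point $x_0$ of these densities and of $1_{P_\mu}$.

*Step 1: $x_0\notin P_\mu$.* Put $r=y(x_0)$, and let $\ell\cdot\xi+\ell_0$ be an affine minorant of $\hat f(x_0,r,\cdot)$. By (13), it is a minorant of $f(x_0,r,\cdot)$, and $\ell\cdot\xi\le g(x_0,r,\xi)$. We claim that
$$\pi'(x_0)\ge\ell\cdot\mu'(x_0)+\ell_0\tau(x_0). \tag{15}$$
If $\lambda\{x_0\}>0$, the right-hand side vanishes, because $\mu\{x_0\}=0$. So assume $\lambda\{x_0\}=0$.

Fix $\varepsilon,t\in(0,1)$. By (11), there is $R$ such that $f\ge h+\ell_0-\varepsilon|\xi|$ for $|\xi|>R$. Choose $\rho_0$ so that $\lambda$ charges no sphere about $x_0$ of radius $t^j\rho_0$, $j\in\mathbb N$. Infinitely many of these radii $\rho$ satisfy
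$$\lambda(B_{t\rho}(x_0))\ge t^{N+1}\lambda(B_\rho(x_0)). \tag{16}$$
Otherwise $\lambda(B_\rho(x_0))=O(\rho^{N+1})$, which contradicts $\lambda\ge dx$. Below, $\rho\to0$ along such radii, and $B:=B_\rho(x_0)$.

Split $v_k1_B=v_k'+v_k''$, where $v_k'$ is the part on which $|v_k|\le R$. Then $\sup_B|E*v_k'|\to0$ as $\rho\to0$, uniformly in $k$. The functions $y_k-E*(v_k1_B)$ are harmonic in $B$. They converge in $L^1(B)$, hence locally uniformly, to
$$z(x)=\int_{\Omega\setminus B}G(x,x')\,\mu(dx')+\int_B\big(G(x,x')-E(x-x')\big)\,\mu(dx').$$
Harnack's inequality gives $G(x,x')\le C_tG(x_0,x')$ for $x\in B_{t\rho}(x_0)$ and $x'\notin B$. Since $G|\mu|(x_0)<\infty$, dominated convergence gives $\sup_{B_{t\rho}(x_0)}|z-r|\to0$. Consequently,
$$\lim_{\rho\to0}\ \limsup_{k\to\infty}\ \sup_{B_{t\rho}(x_0)}|y_k-r-E*v_k''|=0. \tag{17}$$

By (10) and the choice of $R$,
$$\int_Bf(x,y_k,v_k)\,dx\ge\ell_0|B|+\ell\cdot\int v_k'\,dx+I_{x_0}(r,v_k'')-e_k,$$
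where
$$e_k:=(1+R)\int_B\omega(\rho+|y_k-r|)\,dx+\int_B\big(\varepsilon+\omega(\rho+|y_k-r-E*v_k''|)\big)|v_k''|\,dx.$$
Since $x_0$ is a Lebesgue point of $y$, (16) and (17) yield
$$\limsup_ke_k\le\big(\varepsilon+(1-t^{N+1})\sup\omega+o(1)\big)\lambda(B).$$
Proposition 2.3 gives $I_{x_0}(r,v_k'')\ge\ell\cdot\int v_k''-\omega_N(\|v_k''\|_1)\|v_k''\|_1$, and $\limsup_k\|v_k''\|_1\le\lambda(B)\to0$. Hence
$$\pi(B)\ge\ell\cdot\mu(B)+\ell_0|B|-\big(\varepsilon+(1-t^{N+1})\sup\omega+o(1)\big)\lambda(B).$$
Divide by $\lambda(B)$, let $\rho\to0$, and then let $\varepsilon\to0$ and $t\to1$. This proves (15).

The supremum of the right-hand side of (15) over all affine minorants is $\tau\hat f(x_0,r,\mu'/\tau)$ if $\tau(x_0)>0$. It is $g(x_0,r,\mu')$ if $\tau(x_0)=0$. Thus $\pi(\Omega\setminus P_\mu)$ dominates the first two terms of (14).

*Step 2: $x_0\in P_\mu$.* Here the background state can be reset to any value at negligible cost. Fix $r\in\mathbb R^n$, a ball $B=B_\rho(x_0)\Subset\Omega$ with $\rho\le1/2$, and a nonempty compact set $K\subset P_\mu\cap B$. Choose an open set $U$ with $K\subset U\subset B$ and $\lambda(\bar U\setminus K)<\varepsilon$. In particular, $|U|<\varepsilon$. With a probability density $\varrho\in C_c^\infty(U\setminus K)$, put
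$$V_k:=v_k1_U+\Big(\mu(K)-\int_Uv_k\,dx\Big)\varrho,\qquad z_k:=y_k-r-E*V_k.$$
For large $k$, the coefficient of $\varrho$ has norm at most $\varepsilon$. The $z_k$ are bounded in $L^1(U)$, and in $U$ their Laplacians are bounded multiples of $\varrho$. So they are bounded in $C^2$ on compact subsets of $U$. Lemma 2.1 provides $\chi\in C_c^\infty(U)$, equal to $1$ near $K$, with $\|\Delta(\chi z_k)\|_1\le\varepsilon$ for all $k$.

Put $W_k:=V_k-\Delta(\chi z_k)$. Then $\int W_k=\mu(K)$. On a neighbourhood $O\subset U$ of $K$ independent of $k$, we have $W_k=v_k$ and $r+E*W_k=y_k$. Moreover,
$$\limsup_k\int_{U\setminus O}|W_k|\,dx\le3\varepsilon,\qquad\limsup_k\|W_k\|_1\le\lambda(K)+3\varepsilon.$$
By (10) and (11), for any $\delta>0$,
$$\limsup_kI_{x_0}(r,W_k)\le\pi(\bar U)+(\omega(\rho)+\delta)\lambda(\bar U)+(C_\delta+3\beta)\varepsilon. \tag{18}$$
Apply (8), and let $\varepsilon\to0$ and then $\delta\to0$. We obtain
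$$\pi(K)\ge g(x_0,r,\mu(K))-\big(\omega(\rho)+\omega_N(\lambda(K))\big)\lambda(K).$$
By inner regularity, this also holds with $P_\mu\cap B$ in place of $K$.

If $N\ge3$ or $\lambda\{x_0\}=0$, divide by $\lambda(B)$, let $\rho\to0$, and take the supremum over $r$. This gives $\pi'(x_0)\ge g_\infty(x_0,\mu'(x_0))$. The same inequality is trivial if $x_0$ is an atom of $\lambda$ but not of $\mu$.

Finally, if $x_0\in S_\mu$, use (18) with $K=\{x_0\}$ and $r=0$. Letting $\varepsilon$, $\delta$ and $\rho$ tend to $0$, in this order, gives $\pi\{x_0\}\ge A(x_0,\mu\{x_0\})$. Thus $\pi(P_\mu)$ dominates the last two terms of (14). □

**3.2 Corollary.** *Under the above assumptions on (P), including (9)–(11), problem (RP) has a solution and $\inf\text{(P)}=\min\text{(RP)}$. The optimal measures $\mu$ are exactly the weak\* cluster points of the right-hand sides $c(\cdot,y_k,u_k)$ along minimizing sequences of (P).*

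*Proof.* If $(y,u)$ is admissible, then $v=c(\cdot,y,u)\in L^1$ and $F(v)\le\int a(x,y,u)\,dx$. Conversely, let $v\in L^1$ and $y=Gv$. A measurable selection gives $u$ with $c(\cdot,y,u)=v$ and $a(\cdot,y,u)=f(\cdot,y,v)$, and $u\in L^p$ by coercivity. So (P) amounts to minimizing $F(v)+\Phi(Gv)$. Minimizing sequences are bounded in $L^1$, and $\Phi\circ G$ is sequentially weakly\* continuous. Theorem 3.1 now gives all the assertions. □

**3.3 Remark.** Surjectivity of $c(x,r,\cdot)$ can be dropped if the state equation is required only up to a residual tending to $0$ in $L^1$. Let $\gamma\mathbb R^l$ be the sphere compactification used in [16]. Suppose that $a\ge\alpha(1+|s|^p)$, and that $a/(1+|s|^p)$ and $c/(1+|s|^p)$ extend to bounded, uniformly continuous functions on $\bar\Omega\times\mathbb R^n\times\gamma\mathbb R^l$. For $M\ge1$ put
$$f_M(x,r,\xi):=\min_s\big(a(x,r,s)+M|\xi-c(x,r,s)|\big).$$
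The minimizers obey $|s|^p\le C_M(1+|\xi|)$, so $f_M$ satisfies (9)–(11).

The relaxation of $\int a\,dx$ is then $\sup_M\hat F_M$. The lower bound follows from assertion 1 for each $M$. If the supremum is finite, assertion 2 and a diagonal choice give a sequence that attains it, with residuals $O(1/M)$.

## 4 Approximation of relaxed controls

Let $\bar F(\mu)$ be the infimum of $\liminf F(v_k)$ over all sequences in $L^1$ with $Gv_k\to G\mu$ in $L^1$. By a diagonal argument, this infimum is attained, and $\bar F$ is lower semicontinuous for the same convergence. In view of (9) and assertion 1, the following statement completes the proof of Theorem 3.1.

**4.1 Proposition.** *Under (9)–(11), $\bar F\le\hat F$ on $\mathrm{rca}(\Omega;\mathbb R^n)$.*

We first need nearly optimal sources of small mass.

**4.2 Lemma.** *Let $h\in\mathcal H$, $r,\zeta\in\mathbb R^n$ and $\varepsilon>0$. For small $m>0$ there are bounded functions $V_m$, vanishing off balls $B_{\rho_m}$ with $\rho_m=o(m^{1/N})$, such that*
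$$\int V_m\,dx=m\zeta,\qquad\alpha\|V_m\|_1\le I_h(r,V_m)\le m\big(Q_Nh(r,\zeta)+\varepsilon\big).$$

*Proof.* For $N\ge3$, apply (7) with $t=m^{1/(N-2)}$ to a nearly optimal source in (6).

For $N=2$, put
$$\tilde g(r,\zeta):=\limsup_{m\to0}\frac1m\inf\Big\{I_h(r,V);\ V\in L^\infty_c,\ V=0\text{ off }B_m,\ \int V=m\zeta\Big\}.$$
It suffices to show that $\tilde g$ is a tree-convex minorant of $h$, for then $\tilde g\le Q_2h$.

A constant source on $B_m$ has potential $O(m\log\frac1m)$ there, so $\tilde g\le h$. By (4), nearly optimal sources have $L^1$-norm $O(m)$. In the plane, the dilation (7) preserves $\int V$, and
$$I_h(r,V^t)=I_h\Big(r-\frac{\log t}{2\pi}\int V\,dx,\ V\Big). \tag{19}$$
Taking $t$ fixed shows that $B_m$ may be replaced by $B_{Cm}$, for any $C>0$, without changing $\tilde g$. This implies homogeneity.

For subadditivity, place two sources, each vanishing off a disc of radius $m/4$, at the points $(\pm m/2,0)$. Each has potential $O(m\log\frac1m)$ on the support of the other. Their costs therefore add up to within $o(m)$.

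Finally, (19) with $t=e^{-2\pi t'/m}\le1$ gives $\tilde g(r,\zeta)\le\tilde g(r+t'\zeta,\zeta)$ for every $t'\ge0$. □

*Proof of Proposition 4.1. Step 1: $\mu=v\in L^1$.* By Vitali's theorem, $\hat F$ is norm continuous on $L^1$. We may thus assume that $v$ is constant on each of finitely many equal dyadic cubes $D\Subset\Omega$ and vanishes elsewhere. Then $y=Gv\in C(\bar\Omega)$.

Let $x_D$ be the centre of $D$ and put $r_D=y(x_D)$. After subdividing and adding cubes, they cover $\Omega$ up to measure $\varepsilon$, and $|x-x_D|+|y(x)-r_D|\le\varepsilon$ on $D$. For each $D$, choose a decomposition $v|_D=\sum\theta_i\xi_i+\zeta$ that is $\varepsilon$-optimal in (12) at $(x_D,r_D)$. Take $V_m$ from Lemma 4.2 for $h(x_D,\cdot,\cdot)$, $r_D$ and $\zeta$.

Divide $D$ into cubes $D'$ of side $\delta$ with centres $x_{D'}$. Put $m=\delta^N$ and $V_{D'}:=V_m(\cdot-x_{D'})$. Let $\tilde v_\delta$ equal $\xi_i$ on a fraction $\theta_i$ of each $D'$, and $0$ outside the cubes. The union $Z_\delta$ of the balls $B_{\rho_m}(x_{D'})$ has measure $o(1)$, because $\rho_m=o(\delta)$. Define
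$$v_\delta:=\tilde v_\delta1_{\Omega\setminus Z_\delta}+\sum_{D'}V_{D'}.$$
Then
$$v_\delta-v=-\tilde v_\delta1_{Z_\delta}+\sum_{D'}\big((\tilde v_\delta-v)1_{D'}+V_{D'}\big),$$
and each summand has integral $0$ and $L^1$-norm $O(\delta^N)$. In particular, $v_\delta\rightharpoonup v$.

We claim that, uniformly in $D'$ and $x\in D'$,
$$Gv_\delta(x)=y(x)+E*V_{D'}(x)+o(1)\qquad\text{as }\delta\to0. \tag{20}$$
The potential of $\tilde v_\delta1_{Z_\delta}$ tends to $0$ uniformly, and $GV_{D'}-E*V_{D'}=O(m)$ on $D'$. For fixed small $\eta>0$, the cubes at distance at least $\eta$ from $x$ contribute $o(1)$, by uniform continuity of $G$ away from the diagonal. All remaining contributions are bounded together by $C\int_{B_{2\eta}}(1+|E|)$. Indeed, for $D''\ne D'$, the distance from $x$ to the support of $V_{D''}$ is at least a fixed fraction of the distance from $x$ to any point of $D''$. Letting $\eta\to0$ proves (20).

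Off $Z_\delta$ the functions $v_\delta$ are uniformly bounded, so there $Gv_\delta$ may be replaced by its $L^1$-limit $y$. On $Z_\delta\cap D'$, for small $\delta$, (10), (11) and (20) give
$$f(x,Gv_\delta,v_\delta)\le h(x_D,r_D+E*V_{D'},V_{D'})+(\omega(2\varepsilon)+\varepsilon)|V_{D'}|+C_\varepsilon.$$
By coercivity, $\sum\theta_i|\xi_i|$ and $\|V_m\|_1/m$ are at most $C(1+|v(x_D)|)$, with $C$ independent of $\varepsilon\le1$. Summing over the cubes yields
$$\limsup_{\delta\to0}F(v_\delta)\le\hat F(v)+C(\omega(2\varepsilon)+\varepsilon).$$
Let $\varepsilon\to0$.

*Step 2: finitely many atoms in the plane.* Let $N=2$ and $\mu=v\,dx+\sum_i\xi_i\delta_{x_i}$. Suppose that the sum is finite and that $v$ vanishes on disjoint discs $U_i\Subset\Omega$ about the $x_i$. For small $\rho$, choose $V_i$ vanishing off $B_\rho(x_i)$ with
$$\int V_i\,dx=\xi_i,\qquad I_{x_i}(0,V_i)\le A(x_i,\xi_i)+\varepsilon.$$
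The $V_i$ stay bounded in $L^1$ as $\rho\to0$. Hence the functions $z_i:=G(v+\sum_jV_j)-E*V_i$, which are harmonic in $U_i$, stay locally bounded in $C^2(U_i)$. Lemma 2.1 gives $\chi_i\in C_c^\infty(U_i)$, independent of $\rho$ and equal to $1$ near $x_i$, with $\|\Delta(\chi_iz_i)\|_1\le\varepsilon$.

Put $\tilde v:=v+\sum_i(V_i+\Delta(\chi_iz_i))$. For small $\rho$, we have $\tilde v=V_i$ and $G\tilde v=E*V_i$ on $B_\rho(x_i)$. By (13) and $g\le h$,
$$\hat F(\tilde v)\le\int_\Omega\hat f(x,G\tilde v,v)\,dx+\sum_iA(x_i,\xi_i)+C(\varepsilon+\omega(\rho)).$$
As $\varepsilon,\rho\to0$, we have $\tilde v\rightharpoonup\mu$, and the right-hand side tends to $\hat F(\mu)$. Step 1 and the lower semicontinuity of $\bar F$ give $\bar F(\mu)\le\hat F(\mu)$.

*Step 3: mollification.* Let $N\ge2$ and $\mu=\mu_0+\mu_1$. Suppose that $S_\mu$ is finite, $\mu_1=\mu|_{S_\mu}$, and $\mu_0=v\,dx+\mu_0^s$ has compact support in $\Omega\setminus S_\mu$. With a standard mollifier $\varrho$, put $\mu_\varepsilon:=\varrho_\varepsilon*\mu_0+\mu_1$ and $y_\varepsilon:=G\mu_\varepsilon$. By (13) and Jensen's inequality, the first term of $\hat F(\mu_\varepsilon)$ is at most
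$$\int_\Omega\hat f(x,y_\varepsilon,\varrho_\varepsilon*v)\,dx+\iint g\big(x+\varepsilon z,\ y_\varepsilon(x+\varepsilon z),\ \vec\mu(x)\big)\varrho(z)\,dz\,d|\mu_0^s|(x).$$
The first integral tends to $\int\hat f(x,y,v)\,dx$.

For $x,x'\in\operatorname{supp}\mu_0$, $|z|\le1$ and small $\varepsilon$, we have
$$\int G(x+\varepsilon z,x'+\varepsilon z')\varrho(z')\,dz'\le C(1+G(x,x')).$$
To see this, treat $|x-x'|\ge4\varepsilon$ and $|x-x'|<4\varepsilon$ separately. Dominated convergence therefore gives $y_\varepsilon(x+\varepsilon z)\to y(x)$ for $x\in\operatorname{supp}\mu_0\setminus P_\mu$. For $x\in P_\mu$ we use $g\le g_\infty$, and $g_\infty$ is continuous. Thus $\limsup\hat F(\mu_\varepsilon)\le\hat F(\mu)$. Since Step 1 or Step 2 applies to $\mu_\varepsilon$, we get $\bar F(\mu)\le\hat F(\mu)$.

*Step 4: general $\mu$.* Exhaust $|\mu|$ by increasing sets, each the union of a finite subset of $S_\mu$ and a compact subset of $\Omega\setminus S_\mu$. Step 3 applies to the restrictions $\mu_j$ of $\mu$ to these sets. We have $P_{\mu_j}\subset P_\mu$, and $G\mu_j\to G\mu$ both in $L^1$ and at every point outside $P_\mu$. Using $g\le g_\infty$ on $P_\mu$ again, we get $\limsup\hat F(\mu_j)\le\hat F(\mu)$. The lower semicontinuity of $\bar F$ finishes the proof. □

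## 5 Lower semicontinuity and the dimension

We call $F$ *lower semicontinuous* if $F(v)\le\liminf F(v_k)$ whenever $v_k,v\in L^1$ and $Gv_k\to Gv$ in $L^1$. Put
$$\mathcal K_N:=\{h\in\mathcal H;\ Q_Nh=h\}.$$
All these classes consist of functions on the same space $\mathbb R^n\times\mathbb R^n$, so they can be compared.

**5.1 Proposition.** *Let $f$ be continuous and satisfy (9)–(11). Then $F$ is lower semicontinuous if and only if $f$ is convex in $\xi$ and $h(x,\cdot,\cdot)\in\mathcal K_N$ for all $x\in\Omega$. For $N=2$ this means that*
$$f(x,r,\cdot)\ \text{is convex}\quad\text{and}\quad t\mapsto h(x,r+t\xi,\xi)\ \text{is nondecreasing}$$
*for all $x,r,\xi$. Moreover, $Q_Nh\in\mathcal K_N$ for every $h\in\mathcal H$.*

*Proof.* By Theorem 3.1, lower semicontinuity is equivalent to $F=\hat F$ on $L^1$. We have $\hat f\le f$, both functions are continuous, and every triple $(x,r,\xi)$ with $x\in\Omega$ equals $(x,y(x),-\Delta y(x))$ for some $y\in C_c^\infty(\Omega;\mathbb R^n)$. So the condition is equivalent to $f=\hat f$.

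If $f=\hat f$, then $f$ is convex and $h=g$. Conversely, a convex $f$ satisfies $f(x,r,\xi+\zeta)\le f(x,r,\xi)+h(x,r,\zeta)$, so $h=g$ gives $\hat f=f$.

For the last assertion take $f=h\in\mathcal H$. Then $\hat f=Q_Nh$, and $\hat F=\bar F$ is lower semicontinuous. Apply the first assertion to the integrand $Q_Nh$. □

**5.2 Theorem.** *The classes $\mathcal K_N$ have the following properties.*

1. *$\mathcal K_2\supset\mathcal K_3\supset\mathcal K_4\supset\cdots$.*
2. *If $n=1$, they all coincide.*
3. *If $n\ge2$, there is $h\in\mathcal K_2\setminus\mathcal K_3$ such that every $r_0\in\mathbb R^n$ has a neighbourhood $U$ for which $h$ agrees on $U\times\mathbb R^n$ with a member of $\bigcap_N\mathcal K_N$. Hence, for $N\ge3$, membership in $\mathcal K_N$ is not a local property.*
4. *If $n\ge3$, every inclusion in assertion 1 is strict.*

We prepare two tools.

**5.3 Lemma.** (a) *If $N\ge3$, $\phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz and monotone, and $v\in L^\infty_c$, then*
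$$\int\phi(r+E*v)\cdot v\,dx\ge\phi(r)\cdot\int v\,dx.$$
*Hence any $h\in\mathcal H$ that is a supremum of such functions $\phi(r)\cdot\xi$ belongs to every $\mathcal K_N$, $N\ge2$.*

(b) *Let $g$ be tree-convex for states in $B_{3\rho}(r_0)$, and bounded and Lipschitz there for $|\xi|\le1$. Then $g$ agrees on $B_\rho(r_0)\times\mathbb R^n$ with a globally tree-convex function $\tilde g$ that is bounded and Lipschitz for $|\xi|\le1$. The bounds for $\tilde g$ depend only on $\rho$ and on those for $g$. If $g$ is linear in $\xi$, so is $\tilde g$.*

*Proof.* (a) Put $w=E*v$ and integrate by parts. The boundary terms vanish at infinity, so
$$\int(\phi(r+w)-\phi(r))\cdot v\,dx=\sum_j\int\partial_j[\phi(r+w)]\cdot\partial_jw\,dx\ge0.$$
For $N=2$, note that $\phi(r)\cdot\xi$ is tree-convex exactly when $\phi$ is monotone.

(b) Take $\chi\in C_c^\infty(B_{3\rho}(r_0))$ with $\chi\ge0$ and $\chi=1$ on $B_{2\rho}(r_0)$. Take a smooth convex $\Psi$ that vanishes on $B_\rho(r_0)$, has bounded first and second derivatives, and has a positive definite Hessian outside $\bar B_\rho(r_0)$. Put $\tilde g:=\chi(r)g+\Lambda\nabla\Psi(r)\cdot\xi$. In the derivative of $\tilde g(r+t\xi,\xi)$, only the term $(\nabla\chi\cdot\xi)g$ can be negative. For large $\Lambda$ it is dominated by $\Lambda\nabla^2\Psi\,\xi\cdot\xi$. □

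*Proof of Theorem 5.2. Assertion 1.* Let $h\in\mathcal K_3$ and $t>0$. By Lemma 2.2, $h$ is convex in $\xi$. Take the uniform measure on the unit sphere whose potential equals $t$ on that sphere. This potential is continuous. Testing (6) with $\xi$ times mollifications of the measure therefore gives $h(r,\xi)\le h(r+t\xi,\xi)$. Thus $h\in\mathcal K_2$.

For $N\ge3$ and $v\in L^\infty_c(\mathbb R^N;\mathbb R^n)$, put $V(x,t):=v(x)1_{\{|t|<L\}}$ on $\mathbb R^{N+1}$. Since $\int E_{N+1}(x,t)\,dt=E_N(x)$, the difference $E_{N+1}*V(x,t)-E_N*v(x)$ tends to $0$ as $L\to\infty$, uniformly for $|t|<L-\sqrt L$. Hence $I_h(r,V)/2L\to I_h(r,v)$. It follows that $Q_{N+1}h\le Q_Nh\le h$ for every $h\in\mathcal H$, which gives the inclusion.

*Assertion 2.* If $n=1$ and $h\in\mathcal K_2$, then $h=\max\big(h(r,1)\xi,\,-h(r,-1)\xi\big)$. Both coefficients are nondecreasing and uniformly continuous in $r$. Mollify them, use the inequality in Lemma 5.3(a), and pass to the limit.

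For the remaining assertions, note that $h(r,\xi)+|\xi'|$, as a function of $((r,r'),(\xi,\xi'))$, belongs to $\mathcal K_N$ if and only if $h$ does. So we may take $n=2$ in assertion 3 and $n=3$ in assertion 4.

*Assertion 3.* The function $g_0$ from (2) is tree-convex. Indeed, if $r_1,r_2>0$, then
$$g_0(r,\xi)=\max\big(|r_2\xi_1-r_1\xi_2|,\ r_2\xi_1+r_1\xi_2\big),$$
and otherwise $g_0(r,\xi)=|r_2\xi_1-r_1\xi_2|$. Both expressions are convex in $\xi$. Along $r+t\xi$, the first term in (2) is constant. The second term vanishes unless $\xi_1,\xi_2>0$, and in that case it is nondecreasing.

Choose $e\in\mathbb R^3$ with $E_3(e)=1$, so that $E_3(2e)=\frac12$. Let $v$ consist of the charges $(1,0)$, $(0,1)$ and $-\frac34(1,1)$, spread uniformly over balls of radius $\delta$ about $e$, $-e$ and $0$, respectively. Put $r^*:=\frac14(1,1)$, and note that also $\int v=r^*$.

At the three centres, $r^*$ plus the potential of the other two charges equals, respectively,
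$$(-\tfrac12,0),\qquad(0,-\tfrac12),\qquad\tfrac54(1,1).$$
Each of these vectors is parallel to the local charge, and so is the potential of that charge itself. The second term in (2) vanishes for all three charges. Hence
$$I_{g_0}(r^*,v)=O(\delta),\qquad\text{whereas}\qquad g_0\Big(r^*,\int v\,dx\Big)=\frac18.$$
Fix $\delta$ so that $I_{g_0}(r^*,v)<\frac18$. Apply Lemma 5.3(b) on a ball containing the closure of the range of $r^*+E*v$. For small $\varepsilon>0$ we obtain $\tilde g_0^++\varepsilon|\xi|\in\mathcal K_2\setminus\mathcal K_3$. Together with Proposition 5.1 and assertion 1, this proves the claim in Example 1.2.

To obtain the local statement, we smooth this function. Let $\nu$ be a smooth probability density on pairs $(T,r')\in\mathbb R^{2\times2}\times\mathbb R^2$, supported near $(\mathrm{Id},0)$. Put
$$\bar h(r,\xi):=\int\tilde g_0^+(Tr+r',T\xi)\,d\nu+\varepsilon\Big(2|\xi|+\frac{r\cdot\xi}{\sqrt{1+|r|^2}}\Big),\qquad h:=\bar h+\varepsilon|\xi|.$$
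The affine group preserves tree-convexity and acts transitively on $\{(r,\xi);\ \xi\ne0\}$. Thus $h\in\mathcal K_2$, and for $\xi\ne0$ the function $\bar h$ is positive and smooth, with $\xi\cdot\nabla_r\bar h>0$. If $\varepsilon$ and the support of $\nu$ are small enough, the same source $v$ shows that $h\notin\mathcal K_3$.

Fix $r_0$. For $|\bar r-r_0|\le1$ and $|\bar\xi|=1$, put
$$\eta:=\nabla_r\bar h(\bar r,\bar\xi),\qquad\Sigma:=\frac{\eta\otimes\eta}{\eta\cdot\bar\xi}+\mathrm{Id}-\bar\xi\otimes\bar\xi,$$
$$\phi(r):=\nabla_\xi\bar h(\bar r,\bar\xi)+\Sigma(r-\bar r)-L|r-\bar r|^2\bar\xi.$$
The symmetric matrices $\Sigma$ are uniformly positive definite by compactness. Also, $\Sigma\bar\xi=\eta$ and $\phi(\bar r)\cdot\bar\xi=\bar h(\bar r,\bar\xi)$.

Let $|\xi|=1$, $d_1:=|r-\bar r|\le1$ and $d_2:=|\xi-\bar\xi|$. Taylor's formula in $r$ and the convexity of $\bar h(\bar r,\cdot)-2\varepsilon|\cdot|$ give
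$$\bar h(r,\xi)-\phi(r)\cdot\xi\ge\varepsilon d_2^2-Cd_1d_2-Cd_1^2+Ld_1^2\big(1-\tfrac12d_2^2\big),$$
with $C$ independent of $\bar r$, $\bar\xi$ and $L$. For $L=C+C^2/(2\varepsilon)$, the right-hand side is nonnegative whenever $Ld_1^2\le\varepsilon$.

Now take $\rho$ small. All these fields with $\bar r\in B_\rho(r_0)$ are then monotone on $B_{3\rho}(r_0)$, and $\bar h=\sup_\phi\phi(r)\cdot\xi$ for $r\in B_\rho(r_0)$. Lemma 5.3(b) extends them from $B_\rho(r_0)$ to monotone fields $\tilde\phi$ that are uniformly bounded and uniformly Lipschitz. By Lemma 5.3(a), the function $(\sup\tilde\phi(r)\cdot\xi)^++\varepsilon|\xi|$ belongs to every $\mathcal K_N$. It equals $h$ on $B_\rho(r_0)\times\mathbb R^2$.

*Assertion 4.* The first inclusion is strict by assertion 3. Let $N\ge3$, $\kappa=2^{N-3}$ and
$$\phi(r):=(-r_2r_3,\ \kappa r_1r_3,\ \kappa r_1r_2).$$
By Example 1.3, $\int\phi(E_N*\sigma)\cdot\sigma\,dx\ge0$ for every $\sigma\in L^\infty_c(\mathbb R^N;\mathbb R^3)$ with nonnegative components. In $\mathbb R^{N+1}$, the corresponding integral is negative for some such source $v^*$. We must turn this into a statement about signed sources and an integrand in $\mathcal H$.

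Let $R:=\sup|E_{N+1}*v^*|$ and $\xi^*:=\int v^*$. Choose a bounded Lipschitz field $\tilde\phi$ equal to $\phi$ on $[0,2R+1]^3$. Choose a Lipschitz function $\psi:\mathbb R^3\to[0,1]$ that vanishes for $|r|\le R$ and equals $1$ for $|r|\ge2R$. Put
$$h(r,\xi):=(\tilde\phi(r)+\ell)\cdot\xi+M\big(|\xi^-|+\psi(r)|\xi|\big).$$
Here $\xi^\pm$ are taken componentwise, and $\ell\in\mathbb R^3$ is such that all components of $\tilde\phi+\ell$ are at least $1$. For large $M$ we have $h\in\mathcal H$, and $v^*$ shows that
$$Q_{N+1}h(0,\xi^*)<\ell\cdot\xi^*. \tag{21}$$

Now let $v\in L^\infty_c(\mathbb R^N;\mathbb R^3)$ be arbitrary, and put
$$w:=E*v,\qquad\sigma:=v^+1_{\{|w|\le2R\}},\qquad e:=|v-\sigma|,\qquad z:=E*e.$$
Note that $e\le|v^-|+\psi(w)|v|$. Split $\sigma=\sigma'+\sigma''$ with $\sigma':=\sigma1_{\{z\le1\}}$. On the closed set $\{|w|\le2R\}$ we have $E*\sigma_i\le2R+z$. Therefore
$$E*\sigma_i'\le2R+1\ \text{ on }\operatorname{supp}\sigma_i',\qquad E*\sigma_i''\le(2R+1)z\ \text{ on }\operatorname{supp}\sigma_i''.$$
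All these potentials are continuous and vanish at infinity, and $z$ is superharmonic. The maximum principle thus extends both inequalities to $\mathbb R^N$.

Multiply the second inequality by $|x|^{N-2}$ and let $|x|\to\infty$. This gives $\|\sigma_i''\|_1\le(2R+1)\|e\|_1$, so $\|v-\sigma'\|_1\le C\|e\|_1$. The first inequality and the symmetry of $E$ then give
$$\int|w-E*\sigma'|\,|\sigma'|\,dx\le\int(E*|\sigma'|)\,|v-\sigma'|\,dx\le C\|e\|_1.$$
Since $E*\sigma'$ takes values in $[0,2R+1]^3$, we conclude that
$$\int\tilde\phi(w)\cdot v\,dx\ge\int\phi(E*\sigma')\cdot\sigma'\,dx-C\|e\|_1\ge-C\|e\|_1,$$
where $C$ depends only on $R$ and $\tilde\phi$.

For $M\ge C$ it follows that $I_h(0,v)\ge\ell\cdot\int v$. Hence $g:=Q_Nh$ satisfies $g(0,\xi^*)\ge\ell\cdot\xi^*$. By Proposition 5.1, $g\in\mathcal K_N$. By (21) and $Q_{N+1}g\le Q_{N+1}h$, we have $g\notin\mathcal K_{N+1}$. □

For $n=2$, Theorem 5.2 leaves open whether $\mathcal K_3,\mathcal K_4,\dots$ are mutually distinct.

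## 6 Further examples

**6.1 Example.** We return to (1), where $f=h=b(r)|\xi|$. By Proposition 5.1, $Q_Nh$ is the greatest member of $\mathcal K_N$ below $h$. By assertion 2 of Theorem 5.2 it does not depend on $N$, so
$$\hat f=g=b_+(r)\xi^++b_-(r)\xi^-,\qquad g_\infty(\xi)=\xi^+\liminf_{r\to+\infty}b(r)+\xi^-\liminf_{r\to-\infty}b(r).$$

In the plane we also have $A=g_\infty$. Consider $\xi>0$, the other sign being analogous. Sources on thin annuli have nearly constant potential on their support, at any prescribed large level. This gives $A\le g_\infty$.

Conversely, fix $T$. For small $\rho$, the potential $w$ of any nearly optimal source $V$ in $B_\rho$ exceeds $T$ on $\partial B_{2\rho}$. With $\phi:=\min(b_+,b_+(T))$, integration by parts in $B_{2\rho}$ gives
$$\int b(w)|V|\,dx\ge\int\phi(w)V\,dx\ge b_+(T)\xi.$$
Let $T\to\infty$. In every dimension $N\ge2$, the relaxation of (1) is therefore
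$$\int_{\Omega\setminus P_\mu}\big(b_+(y)\,d\mu^++b_-(y)\,d\mu^-\big)+\mu^+(P_\mu)\liminf_{r\to+\infty}b(r)+\mu^-(P_\mu)\liminf_{r\to-\infty}b(r).$$

**6.2 Example.** Suppose that $h\in\mathcal K_N$ is even in $\xi$. Applying (5) to $\xi$ and to $-\xi$ shows that $h(r+t\xi,\xi)$ is constant in $t$. For $\xi_t:=\xi+(r'-r)/t$ with $t>0$, we get
$$h(r,\xi_t)=h(r'+t\xi,\xi_t)\le h(r',\xi)+\beta|r'-r|/t.$$
Letting $t\to\infty$ shows that $h$ does not depend on $r$.

So, under (9)–(11), a cost with an even recession function is lower semicontinuous if and only if $f$ is convex in $\xi$ and its recession function does not contain the state. For such costs, the analogue of the additive structure assumed in [16] is necessary. For instance, the cost $\int|u|\,dx$ under $-\Delta y=B(y)u$, with $B$ as in Section 3, is lower semicontinuous exactly when $BB^{\mathsf T}$ is constant.

**6.3 Example.** In the plane, the envelope can be approximated without solving a differential equation. In analogy with the lamination scheme of Kohn and Strang [13], put $h_0:=h\in\mathcal H$ and
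$$h_{j+1}(r,\cdot):=\text{the convex envelope of }\ \xi\mapsto\inf_{t\ge0}h_j(r+t\xi,\xi).$$
The sequence decreases, and $h_j\ge Q_2h$ by induction. Its limit is tree-convex and hence equals $Q_2h$. The convergence is locally uniform, because the argument of Lemma 2.2 makes the $h_j$ locally equicontinuous. Together with (12), this determines every term of (14) for atomless measures.
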